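# Shuffle Private Convex Optimization with Limited Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive shuffle protocol is *sequential* if it queries each user once, and *fully interactive* if it may return to a user any number of times. We separate these models for convex empirical risk minimization and determine the value of each additional query. Suppose that each of $n$ users joins at most $k$ rounds and that privacy must survive the corruption of two thirds of every batch. For constant $\varepsilon$ and dimension $d\ge\log^2 n$, the optimal excess empirical loss is
$$n^{-1+1/(2^{k+1}-1)}$$
up to factors polynomial in $d$ and $\log(n/\delta)$. This is $n^{-2/3}$ for sequential protocols and $n^{-6/7}$ for two participations, against $1/n$ for full interactivity. Our bounds also match in $\varepsilon$. The lower bound allows arbitrarily long messages, adaptively chosen batches, and any number of rounds. The matching protocol uses only private vector sums.

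## 1 Introduction

In convex empirical risk minimization (ERM), $n$ users hold data $x_1,\dots,x_n$, and a learner seeks a parameter $\theta\in\Theta\subset\mathbb R^d$ that minimizes the average loss $\frac1n\sum_i\ell(\theta,x_i)$. This is also the usual objective of federated learning, where $x_i$ is a user's whole local dataset. For Lipschitz losses, a trusted curator can achieve excess loss $\tilde O(\sqrt d/(\varepsilon n))$ under differential privacy, and this is optimal (Bassily et al., 2014).

The shuffle model replaces the curator by a channel that anonymizes messages (Cheu et al., 2019; Erlingsson et al., 2019). Because optimization is iterative, Cheu, Joseph, Mao, and Peng (2022) introduced sequentially interactive and fully interactive versions of the model. Their fully interactive protocol matches the curator, but queries each user polynomially many times. Their sequential protocols suit deployments in which a device is rarely available twice, but have weaker guarantees.

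They prove no lower bounds, which leaves open whether returning to a user is ever necessary for optimization. Oracle lower bounds cannot settle this question, since a user who speaks once may send an arbitrarily long encoding of their entire loss function.

### 1.1 Our Contributions

1. We separate sequential from full interactivity for convex ERM. In dimension $d\ge\log^2n$, every robustly private sequential protocol is worse than the fully interactive optimum by a factor $\tilde\Omega((\varepsilon^2n/d)^{1/3})$. We know of no earlier lower bound for convex optimization that distinguishes the two models.
2. We extend the lower bound to every participation limit $k$ (Theorem 3.1), and give a protocol with the same dependence on $n$ and $\varepsilon$ (Theorem 4.1). The two models are thus the ends of an infinite strict hierarchy (Table 1).
3. We show that the same exponents of $n$ constrain all protocols with polynomial communication, including non-private protocols with stateful users (Appendix C).

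| Participations | Lower bound | Upper bound |
|---|---|---|
| $1$ (sequential) | $d^{1/6}/(\varepsilon^{1/3}n^{2/3})$ | $d/(\varepsilon^{1/3}n^{2/3})$ |
| $2$ | $d^{5/14}/(\varepsilon^{3/7}n^{6/7})$ | $d^{9/7}/(\varepsilon^{3/7}n^{6/7})$ |
| $3$ | $d^{13/30}/(\varepsilon^{7/15}n^{14/15})$ | $d^{7/5}/(\varepsilon^{7/15}n^{14/15})$ |
| unlimited (prior work) | $\sqrt d/(\varepsilon n)$ | $\sqrt d/(\varepsilon n)$ |

*Table 1: Excess empirical loss for $n$ large relative to $d/\varepsilon$, omitting logarithms, the Lipschitz constant, and the diameter. The first three rows follow from Theorems 3.1 and 4.1.*

Our results have two limitations. The bounds differ by a factor of up to $\tilde O(d^{3/2})$, so they are tight up to logarithms only in polylogarithmic dimension. They also concern the loss over the given users. The separation occurs below the sampling error $1/\sqrt n$, so it does not decide whether the population guarantees of Cheu et al. (2022) can be improved.

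### 1.2 Additional Related Work

Girgis et al. (2021) give a fully interactive shuffle protocol for ERM. The last row of Table 1 also follows by running the gradient descent protocol of Cheu et al. (2022) for $n^2$ rounds. Kairouz et al. (2021) and Choquette-Choo et al. (2024) study single-epoch private optimization. Their guarantees, like the sequential guarantees of Cheu et al., do not go below $1/\sqrt n$. In the local model, Joseph et al. (2019, 2020) separate sequential from full interactivity using communication problems.

Balcer et al. (2021) defined robust shuffle privacy. They and Cheu and Ullman (2021) prove one-round lower bounds through pan-privacy, an approach that Zhang et al. (2026) apply to sparse regression. Some robustness assumption is needed, since otherwise one round of shuffling can simulate central mechanisms (Bitansky et al., 2025). With an honest majority and users who keep keys between rounds, two rounds can do so as well (Beimel et al., 2020). We follow Cheu et al. (2022) in letting each message depend only on the transcript, the user's data, and fresh coins. This is no restriction when $k=1$.

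The closest ideas come from median selection in random-order streams. There, one pass achieves rank error $n^{1/3+o(1)}$ (McGregor and Valiant, 2012), and this is optimal in small space (Guha and McGregor, 2009). Exact selection takes $\Theta(\log\log n)$ passes (Guha and McGregor, 2009; Chakrabarti et al., 2008). Our exponent for $k=1$ comes from the same balance between unseen items and useful late samples, and our overlapping partial sums are in the spirit of McGregor and Valiant's algorithm. Those results concern memory and a fixed order, whereas our lower bound must handle unlimited messages and an analyzer that chooses whom to query.

We also use pointer chasing (Nisan and Wigderson, 1993), fingerprinting (Dwork et al., 2015; Bun et al., 2017), control variates (Johnson and Zhang, 2013), and accuracy certificates for cutting planes (Nemirovski et al., 2010).

## 2 Preliminaries

**Differential Privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal A(X)\in E]\le e^\varepsilon\Pr[\mathcal A(X')\in E]+\delta$ for all events $E$ and all datasets $X,X'$ differing in one user. Privacy is preserved by post-processing, and the parameters add under adaptive composition. Throughout, $0<\varepsilon\le1$ and $0<\delta<1/2$.

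**Shuffle Privacy.** Protocols have finitely many rounds and discrete messages. We count the analyzer's coins as public randomness.

**Definition 2.1.** In round $t$ of an *interactive shuffle protocol*, the analyzer uses the transcript and public randomness to choose a batch $B_t\subseteq[n]$ and a randomizer $\mathcal R_t$. Each $i\in B_t$ draws messages from $\mathcal R_t(x_i)$ with fresh coins, and the multiset of all these messages is appended to the transcript. In a *$k$-participation protocol*, no user belongs to more than $k$ batches.

The cases $k=1$ and $k=\infty$ are sequential and full interactivity. For $k=1$, our protocol needs only that users arrive in random order. Next we extend the robustness notion of Balcer et al. (2021), with honest fraction $1/3$, to many rounds.

**Definition 2.2.** In each round, an *adversary* picks $H_t\subseteq B_t$ with $|H_t|\ge|B_t|/3$, sees the multiset of messages from $H_t$, and supplies the messages of the rest of the batch. A protocol is *$(\varepsilon,\delta)$-robustly private* if every adversary's view is $(\varepsilon,\delta)$-DP, for every value of the public randomness.

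Accuracy is measured with all users honest. We use one primitive.

**Lemma 2.3** (Cheu et al., 2022, Theorem 3.2 and Appendix A.3). *For every batch size, there is a one-round $(\varepsilon,\delta)$-robustly private protocol $\mathcal P_{\rm vec}$ that estimates a sum of vectors in $\mathbb R^d$ of norm at most $\Delta$ with mean squared error $O(d\Delta^2\varepsilon^{-2}\log^2(d/\delta))$.*

**Empirical Risk Minimization.** The set $\Theta$ is closed and convex with diameter $D$, and each $\ell(\cdot,x)$ is convex and $L$-Lipschitz. Write $F=\sum_i\ell(\cdot,x_i)$ and $F^*=\min_\Theta F$. The *excess empirical loss* of a protocol with output $\hat\theta\in\Theta$ is the supremum over datasets of $\mathbb E[F(\hat\theta)-F^*]/n$. The notation $\tilde O,\tilde\Omega$ hides powers of $\log(n/\delta)$.

**Fact 2.4** (Bassily et al., 2014). *For $\delta=o(1/n)$, every $(\varepsilon,\delta)$-DP algorithm has excess empirical loss $\Omega(LD\min\{1,\sqrt d/(\varepsilon n)\})$ for linear losses on a ball.*

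Both of our bounds are expressed through
$$\Gamma_k(m,\varepsilon)=\frac1\varepsilon\max\Big\{1,\ \big(\varepsilon^{2^k}m\big)^{1/(2^{k+1}-1)}\Big\}.$$
For example, $\Gamma_1(m,\varepsilon)=\max\{1/\varepsilon,(m/\varepsilon)^{1/3}\}$. Substitution shows that $q=1/(\varepsilon\Gamma_k(m,\varepsilon))\in(0,1]$ satisfies
$$q\,(m/q)^{2^{-k}}\le\Gamma_k(m,\varepsilon),\qquad\text{with equality if }q<1.\tag{1}$$

## 3 Lower Bound

Proofs for this section appear in Appendix A.

**Theorem 3.1.** *Let $n$ be sufficiently large, $k\ge1$, $d\ge\log^2n$, and $\delta\le n^{-3}$. There is a convex $L$-Lipschitz loss on a set of diameter $D$ in $\mathbb R^d$ for which every $(\varepsilon,\delta)$-robustly private $k$-participation protocol has excess empirical loss*
$$\tilde\Omega\left(LD\min\left\{1,\ \frac{\sqrt d}{n}\,\Gamma_k\Big(\frac nd,\varepsilon\Big)\right\}\right).$$

The instance hides a chain of $k$ addresses. Finding each address requires hearing from all but a $q$ fraction of the users after the previous address is known. Only $kqn$ participations then remain, too few to privately read a sparse signal stored at the last address.

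### 3.1 Hard Instance

We build an instance on $N\le n$ *active* users and fix the data of the others. Let $p=\lceil C\log_2 n\rceil$ for a large constant $C$, and assume that $\Gamma:=\Gamma_k(N,\varepsilon)\ge p^{20}/\varepsilon$. Set
$$q=\frac1{\varepsilon\Gamma},\quad m_1=\frac N2,\quad m_{j+1}=\frac{\sqrt{qm_j}}{p^6},\quad \rho_j=\frac{m_j}N,\quad v=\Big\lfloor\frac{qN}{p^3}\Big\rfloor,\quad s_j=\sqrt{v\rho_j}.$$

Active user $i$ holds a *table* $X_{i,j}$ for each level $j\in[k+1]$. Level 1 has a single address $a_0$. Every other level has addresses $a\in\{\pm1\}^p$. The entry $X_{i,j}(a)$ lies in $\{0,\pm1\}^p$ for $j\le k$ and in $\{0,\pm1\}$ for $j=k+1$.

Fixing a level, an address, and a coordinate gives a *column* $y\in\{0,\pm1\}^N$, with one value per user. Columns are independent and distributed as follows.

- For $j\le k$, let $\nu_j$ give mass $\rho_j/2$ to each of $\pm1$ and the rest to $0$. A column $y$ has probability proportional to $\exp(-|\sum_iy_i|/s_j)\prod_i\nu_j(y_i)$.
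- For $j=k+1$, draw a *bias* $\beta_a$ uniformly from $[-1,1]$. Given $\beta_a$, the values are independent, equal to $\pm1$ with probability $\rho_{k+1}(1\pm\beta_a)/2$ and to $0$ otherwise.

The exponential weight makes a column sum so small that a $q$ fraction of the users can change its sign. Define the *live entries*, their sums, and the next address recursively:
$$\xi_{i,j}=X_{i,j}(a_{j-1}),\qquad S_j=\sum_i\xi_{i,j},\qquad a_j=-\operatorname{sign}(S_j),$$
where $\operatorname{sign}(0)=1$.

The parameter is $\theta=(u_1,\dots,u_k,z)\in[-1,1]^{kp+1}$, and we write $u_{k+1}=z$. User $i$ has loss
$$\langle X_{i,1}(a_0),u_1\rangle+\sum_{j=2}^{k+1}\sum_a\ \sum_{c:\,X_{i,j}(a)_c\ne0}\Big(1+X_{i,j}(a)_c\,u_{j,c}-2\|u_{j-1}-a\|_1\Big)_+.\tag{2}$$

**Lemma 3.2.** *The loss (2) is convex and $O(p^2)$-Lipschitz. With probability $1-O(1/p)$, the total loss of the active users satisfies $F(\theta)-F^*\ge|S_{k+1}|+S_{k+1}z$ for all $\theta$.*

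### 3.2 Information Argument

Fix a protocol and its public randomness. For the analysis, split each batch uniformly at random into two *halves* whose sizes differ by at most one. The *split transcript* $\Pi$ records the splits and the multiset of messages from each half. The analyzer still sees only the union.

**Lemma 3.3.** *For each user $i$ and any fixed data of the other users, $\Pi$ is $(\varepsilon,\delta)$-DP as a function of $x_i$.*

Let $\tau_0=0$. Let $\tau_j$ be the first round $t>\tau_{j-1}$ such that fewer than $qN$ active users are absent from all of the rounds $\tau_{j-1}+1,\dots,t$. If there is no such round, set $\tau_j=\infty$. Let $\Pi_j$ be the split transcript through round $\tau_j$.

Write $X^{-}_{i,j}$ for all biases and all tables other than $X_{i,j}$. These determine $a_{j-1}$. We call the law of $X_{i,j}$ given $X^-_{i,j}$ its *prior*. It is a product over addresses and coordinates. Define
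$$e_{i,j}=\mathbb E\ \mathrm{TV}\Big(\mathrm{Law}(\xi_{i,j}\mid X^-_{i,j},\Pi_{j-1}),\ \mathrm{Law}(\xi_{i,j}\mid X^-_{i,j})\Big),\qquad e_j=\max_ie_{i,j}.$$

**Lemma 3.4.** $Ne_{k+1}\le1/n$.

The proof is by induction on the level. Privacy implies that the transcript is informative about only polynomially many addresses in user $i$'s table. The difficulty is that, after shuffling, these addresses can depend on other users' data. Splitting confines this dependence to the users who share a half with $i$. Enough unheard users lie outside those halves to keep the next address unpredictable.

A fingerprinting argument handles the participations after round $\tau_k$.

**Lemma 3.5.** *The last coordinate $\hat z$ of the output satisfies $|\mathbb E[\beta_{a_k}\hat z]|=O(1/p)$.*

Theorem 3.1 follows by placing independent copies of the instance in disjoint blocks of coordinates.

## 4 Matching Protocol

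Proofs for this section appear in Appendix B.

**Theorem 4.1.** *For every $k\ge1$ and every convex $L$-Lipschitz loss on a set of diameter $D$ in $\mathbb R^d$, there is an $(\varepsilon,\delta)$-robustly private $k$-participation protocol with excess empirical loss*
$$\tilde O\left(LD\,\frac dn\,\Gamma_k\Big(\frac nd,\frac\varepsilon d\Big)\right)\le\tilde O\left(LD\,\frac{d^2}n\,\Gamma_k\Big(\frac nd,\varepsilon\Big)\right).$$

We may assume $d\le n$, since the bound is otherwise trivial. Normalize so that $L=D=1$, $0\in\Theta$, and $\ell(0,x)=0$. Passing to its span, we take $\Theta$ to be full-dimensional. Write $G=F-F^*$.

### 4.1 Rules and Interval Queries

Fix a $(1/n)$-net $\mathcal N\ni0$ of $\Theta$ of size at most $(3n)^d$. For $w\in\mathcal N$, let $\sigma_{w,x}$ be an affine minorant of $\ell(\cdot,x)$ that is tight at $w$ and has slope of norm at most one. Then
$$0\le\ell(\theta,x)-\sigma_{w,x}(\theta)\le2\|\theta-w\|_2.$$

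A *rule* is a distribution $\lambda$ on $\mathcal N$. Put $\sigma_{\lambda,x}=\mathbb E_{w\sim\lambda}\sigma_{w,x}$ and $A_\lambda=\sum_i\sigma_{\lambda,x_i}$. We call $\lambda$ *$h$-good* if
$$F-A_\lambda\le2G+h\quad\text{on }\Theta.$$
Every rule is $2n$-good. The difference of two good rules is small for most users, because
$$\sum_i|\sigma_{\lambda,x_i}(\theta)-\sigma_{\mu,x_i}(\theta)|\le M(\theta):=(F-A_\lambda)(\theta)+(F-A_\mu)(\theta).\tag{3}$$

Each user receives a public independent uniform *phase* $\phi_i\in[0,1)$. We write $i\sim I$ if $\phi_i+\mathbb Z$ meets the half-open time interval $I$. A *query* consists of an interval $I$ of length at most one and a map from data points $x$ to affine functions $\alpha_x$. Its *answer* is a private estimate of $|I|^{-1}\sum_{i\sim I}\alpha_{x_i}$.

All intervals will be fixed in advance. Their endpoints cut time into rounds, and the batch of a round $I'$ is $\{i:i\sim I'\}$. In each round, users privately sum the coefficients of $\alpha_{x_i}$ for every query that covers the round. If all intervals lie in $[0,k)$, each user participates at most $k$ times.

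### 4.2 Optimization Protocol

Let $J=\lceil\log_22n\rceil$ and $T=\lceil3d\ln6n\rceil$. Appendix B.1 specifies a sampling parameter $K=\Theta(d\log n)$ and a bound $\nu=\tilde O(\sqrt d/\varepsilon)$ on the error of one private sum. In this section, set
$$\Gamma=\Gamma_k\Big(\frac nd,\frac\varepsilon d\Big),\quad q=\frac d{4\varepsilon\Gamma},\quad\Lambda=10^4J^2K,\quad c=10^4J^2T(K+\nu),\quad h^*=\max\Big\{33J\Lambda\Gamma,\frac{2c}q\Big\}.$$
If $n<h^*$, any output suffices. Otherwise let $h_s=2n/2^s$, and let $S\le J$ be the largest index with $h_S\ge h^*$. Define $g_s=h_s/\Lambda$, $b_s=c/h_s$, and
$$\omega_{r,s}=\frac{g_r}{g_r+g_s^2},\qquad t_0=0,\qquad t_{s+1}=\max_{r\le s}(t_r+\omega_{r,s+1})+2b_s.$$

---

**Algorithm 1:** $\mathcal P_k$, shuffle private ERM with $k$ participations

Let $\lambda_0$ be the point mass at $0$, and set $\sigma_{\lambda_{-1},x}=0$. For $s=0,\dots,S-1$:

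1. At time $t_s$, start the *window queries* $(s,s')$ for $s\le s'<S$. Query $(s,s')$ has length $\min\{1,\omega_{s,s'+1}+b_{s'}\}$ and function $\sigma_{\lambda_s,x}-\sigma_{\lambda_{s-1},x}$.
2. At time $t_{s+1}-b_s$, the queries $(r,s)$ for $r\le s$ have ended. Let $\hat A$ be the sum of their answers.
3. Divide $[t_{s+1}-b_s,t_{s+1})$ into $T$ equal intervals, and set $\Theta_1=\Theta$. For $l=1,\dots,T$:
   - Let $y_l$ be the centroid of $\Theta_l$, and let $w_l$ be a nearest net point.
   - Make a *cut query* on the $l$-th interval with function $\sigma_{w_l,x}-\sigma_{\lambda_s,x}$. Add $\hat A$ to its answer to obtain $\hat A_l$.
   - Set $\Theta_{l+1}=\{\theta\in\Theta_l:\hat A_l(\theta)\le\hat A_l(y_l)\}$.
4. Choose a distribution $\pi$ on $[T]$ that maximizes $\min_\Theta\sum_l\pi_l\hat A_l$. Let $\lambda_{s+1}$ be the law of $w_l$ for $l\sim\pi$. Let $\theta_{s+1}$ be the $y_l$ that minimizes $\hat A_l(y_l)$.

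Output $\theta_S$.

---

The window queries telescope to $A_{\lambda_s}$. A difference at scale $h_r$ is measured well enough for stage $s$ once an $\omega_{r,s+1}$ fraction of the users has reported it. Older differences therefore continue to be refined while newer rules are computed.

**Lemma 4.2.** *We have $\sum_{s<S}2b_s\le q\le1/4$ and $t_S\le k$.*

**Lemma 4.3.** *With probability at least $1-2/n$, for every $1\le s\le S$, the rule $\lambda_s$ is $h_s$-good and $G(\theta_s)\le h_s$.*

These lemmas yield Theorem 4.1. Combining it with Theorem 3.1 gives the hierarchy.

**Corollary 4.4.** *Let $\varepsilon$ be constant, $\delta=n^{-3}$, and $\log^2n\le d\le\log^{O(1)}n$. For every $k\ge1$, the minimax excess empirical loss of robustly private $k$-participation protocols is $\tilde\Theta(LD\,n^{-1+1/(2^{k+1}-1)})$.*

## A Proofs for Section 3

All implicit constants are absolute, and $p$ is sufficiently large.

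### A.1 Proofs for the Hard Instance

Since $\varepsilon\Gamma\ge2$, we have $2^k\le\log_2n\le p$. Solving the recursion and using (1) gives $m_{k+1}=\Gamma p^{-12}(p^{12}/2)^{2^{-k}}$. The $m_j$ decrease, and $v\ge qN/(2p^3)$ because $qN=2p^{12}m_2^2$. Hence, for $j\le k$,
$$p^8\le\frac\Gamma{p^{12}}\le m_{k+1}\le\frac\Gamma{p^6},\qquad m_{j+1}\le\frac{n^{2^{-j}}}{p^6},\qquad4p^4m_{j+1}\le s_j\le\frac{\sqrt{m_j}}p.\tag{4}$$

**Lemma A.1.** *A column of level $j\le k$ has density $O(\sqrt{m_j})$ with respect to $\nu_j^N$. Its sum equals any given integer $t$ with probability $O(e^{-|t|/s_j}/s_j)$.*

*Proof.* Drop the index $j$, and let $P(t)$ be the law of the sum under $\nu^N$. It is symmetric and unimodal, being a convolution of such laws, and has variance $m$. Fourier inversion gives
$$P(t)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-m(1-\cos x)}\,dx=O(m^{-1/2}).$$
By (4), the interval $[-s,s]$ has mass $O(1/p)$. By Chebyshev's inequality, $[-2\sqrt m,2\sqrt m]$ has mass at least $3/4$. So some $t$ with $|t|>s$ has $P(t)=\Omega(m^{-1/2})$, and by unimodality so does every $t$ with $|t|\le s$. The normalizing constant $\sum_tP(t)e^{-|t|/s}$ is therefore $\Omega(s/\sqrt m)$. Both claims follow. ∎

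The address $a_{j-1}$ is independent of level $j$. The coordinates of $S_j$ are thus independent and obey Lemma A.1.

*Proof of Lemma 3.2.* On the cube, $\|u-a\|_1=p-\langle a,u\rangle$ is affine, so each term of (2) is convex. A term is positive only if $\|u_{j-1}-a\|_1<1$, which holds for at most one $a$ per level. All partial derivatives are therefore at most $2p+1$ in magnitude, and the Lipschitz bound follows.

Consider the event that

- every column of each level $j$ has at most $2m_j$ nonzero values, and
- $|S_{j,c}|\ge s_j/p^3$ for all $j\le k$ and $c\in[p]$.

By Lemma A.1 and a Chernoff bound, a column violates the first condition with probability $O(\sqrt{m_j}e^{-m_j/3})$. There are at most $(k+1)p2^p$ columns, and $m_j\ge p^8$. The second condition fails with probability $O(kp/p^3)$. So the event has probability $1-O(1/p)$.

On this event, the total contribution of level $j\ge2$ is $4pm_j$-Lipschitz in $u_{j-1}$ for the $\ell_1$ norm. At $u_{j-1}=a_{j-1}$ it equals $\langle S_j,u_j\rangle$ plus a constant. Hence
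$$F(\theta)-F(a_1,\dots,a_k,z)\ge\sum_{j\le k}\Big(\langle S_j,u_j-a_j\rangle-4pm_{j+1}\|u_j-a_j\|_1\Big).$$
Since $\langle S_j,u_j-a_j\rangle\ge(s_j/p^3)\|u_j-a_j\|_1$, the right side is nonnegative by (4). Finally, $F(a_1,\dots,a_k,z)$ equals $S_{k+1}z$ plus a constant. ∎

### A.2 Proofs for the Information Argument

*Proof of Lemma 3.3.* Consider an adversary with the other users' data hardwired. In each round it draws the split and takes $H_t$ to be the half containing $i$, or a larger half if $i\notin B_t$. Every nonempty half holds at least a third of the batch, so this is allowed. It generates the other half's messages honestly from the hardwired data. Its view determines $\Pi$. ∎

Fix an active user $i$ and a level $j\le k$. Let $U$ consist of $i$ and all users who share a half with $i$ in some round $t\le\tau_j$. Obtain $\Pi'$ from $\Pi_j$ by erasing the messages of round $\tau_j$, except those of the half containing $i$, if there is one. Call a random set of addresses *local* if it is determined by $\Pi'$, the data of $U$, the biases, and the tables of level $j+1$.

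**Lemma A.2.** *For every $\eta>0$ there is a local set $\mathcal H$ of at most $\eta^{-2}$ addresses such that*
$$e_{i,j+1}\le\delta+\eta+8p\rho_{j+1}\Pr[a_j\in\mathcal H].$$

*Proof.* Condition on $X^-_{i,j+1}$. Let $P$ be the prior of $X_{i,j+1}$, and let $f$ be the density with respect to $P$ of its posterior given $\Pi_j$.

By Lemma 3.3 and averaging, the law of $\Pi_j$ under any one table is at most $e^\varepsilon$ times its marginal law, plus $\delta$, on every event. Bayes' rule then shows that $\zeta:=\mathbb E_P(f-e^\varepsilon)_+$ has expectation at most $\delta$.

Let $Q$ be the probability measure with density $\min\{f,e^\varepsilon\}+\zeta\le4$. It is within $\zeta$ of the posterior in total variation. Since $P$ is a product measure, the marginals at the addresses satisfy
$$\sum_a\mathrm{KL}(Q_a\|P_a)\le\mathrm{KL}(Q\|P)\le\ln4.$$
By Pinsker's inequality, $\mathcal H=\{a:\mathrm{TV}(Q_a,P_a)>\eta\}$ has size at most $\eta^{-2}$.

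Under $P$, each coordinate of an entry is nonzero with probability at most $2\rho_{j+1}$. Thus $\mathrm{TV}(Q_a,P_a)\le8p\rho_{j+1}$ for every $a$. This gives the bound on $e_{i,j+1}$.

For locality, recall that users draw fresh coins. Given all data, the probability of $\Pi_j$ therefore factors over halves. Only the halves containing $i$ involve $X_{i,j+1}$, and their factors depend only on $\Pi'$ and the data of $U$. The prior depends only on level $j+1$ and the biases. ∎

**Lemma A.3.** *There is an absolute constant $c_1>0$ such that every local set $\mathcal H$ of size at most $h$ satisfies*
$$\Pr[a_j\in\mathcal H]\le Ne_j+(h+1)e^{-c_1p}.$$

*Proof.* **Step 1: many unheard users lie outside $U$.** Let $W$ be the set of active users absent from all rounds strictly between $\tau_{j-1}$ and $\tau_j$. By definition, $|W|\ge qN$.

Condition on the data and all individual messages. This fixes $W$ and the batches, and leaves the splits independent and uniform. Start from $W\setminus\{i\}$ and, for each of the at most $k$ rounds involving $i$, remove the users in $i$'s half.

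Given their number, $i$'s companions form a uniform subset of at most half of $B_t\setminus\{i\}$. By Hoeffding's bound for the hypergeometric distribution, a set of size $w$ loses more than $2w/3$ members with probability at most $e^{-w/18}$. So
$$|W\setminus U|\ge3^{-k}(qN-1)\ge v$$
except with probability $ke^{-v/18}\le e^{-p}$. Let $V$ be the first $v$ members of $W\setminus U$, or the empty set if there are too few. The set $V$ is determined by $\Pi'$.

**Step 2: their live entries can be redrawn.** Let $Z$ consist of $\Pi'$, the biases, and all tables except the level-$j$ tables of $V$. Then $Z$ determines $\mathcal H$ and $a_{j-1}$. Let $\mu$ be the law of $(Z,(\xi_{r,j})_{r\in V})$. This pair determines $S_j$.

For an active user $r$, let $R_r$ be the Markov kernel that redraws $\xi_{r,j}$ from its prior if $r\in V$ and otherwise does nothing. This is well defined, since that prior depends only on the other users' live entries at level $j$.

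Set $Y=\Pi'$ if $r\in V$, and $Y=\bot$ otherwise. When $r\in V$, user $r$ contributes no message to $\Pi'$ after round $\tau_{j-1}$. Hence $Y$ can be generated from $(\Pi_{j-1},X^-_{r,j})$ and fresh coins: continue the execution, and return $\bot$ if a message from $r$ is needed or if the result has $r\notin V$.

It follows that redrawing $\xi_{r,j}$ from its prior changes the law of $(X^-_{r,j},Y,\xi_{r,j})$ by at most $e_j$. When $Y\ne\bot$, this triple determines our pair. Thus $\mathrm{TV}(\mu R_r,\mu)\le e_j$. Markov kernels contract total variation, so
$$\mathrm{TV}(\mu R_1\cdots R_N,\mu)\le Ne_j.\tag{5}$$

**Step 3: redrawing randomizes the address.** Write $s=s_j$ and $\rho=\rho_j$. By Lemma A.1, there is a constant $C_1$ with $\Pr[|S_{j,c}|>C_1s]\le1/100$. Let $E$ be the event that $|S_{j,c}|\le C_1s$ for at least $p/2$ coordinates. Then $\mu(E^c)\le2^p100^{-p/2}=5^{-p}$.

Fix any starting pair with $|V|=v$, and apply $R_1\cdots R_N$. The $p$ coordinates evolve independently. Within one coordinate, each new value has conditional law proportional to $\nu_j(y)w(y)$, where $w(0)=1$ and $w(\pm1)=1+O(1/s)$. The normalizer is $1+O(\rho/s)$. Both $\chi^2$ divergences between this law and $\nu_j$ are therefore $O(\rho/s^2)=O(1/v)$.

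Let $P'$ be the joint law of the $v$ new values, and let $P=\nu_j^v$. Multiplying over the draws bounds both $\sum P'^2/P$ and $\sum P^2/P'$ by a constant $C_0$. By Cauchy–Schwarz, every event $A$ satisfies
$$P'(A)^2\le C_0P(A),\qquad P(A)^2\le C_0P'(A).$$

Under $P$, the sum $\Sigma$ of the new values has mean zero and variance $s^2$. By Berry–Esseen, $\Sigma/s$ is within $O(1/s)$ of a standard Gaussian in Kolmogorov distance. We may therefore choose constants $C_2>C_1$ and $c_0>0$ with
$$P'\big(|\Sigma|\ge(C_2-C_1)s\big)\le\tfrac1{100},\qquad P'(\Sigma>C_2s)\ge c_0,\qquad P'(\Sigma<-C_2s)\ge c_0.$$

Call a coordinate *balanced* if the sum of its live values outside $V$ has magnitude at most $C_2s$. There are two cases.

- At least $p/4$ coordinates are balanced. Then $a_j$ takes any fixed value with probability at most $(1-c_0)^{p/4}$.
- Fewer than $p/4$ are balanced. Then $E$ requires $|\Sigma|\ge(C_2-C_1)s$ in at least $p/4$ coordinates, which has probability at most $2^p100^{-p/4}$.

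In both cases, $E\cap\{a_j\in\mathcal H\}$ has probability at most $he^{-\Omega(p)}$ after redrawing. Combining this with (5), the bound on $\mu(E^c)$, and Step 1 proves the lemma. ∎

*Proof of Lemma 3.4.* Take $\eta=n^{-3}$, and choose the constant in $p$ so that $(n^6+1)e^{-c_1p}\le n^{-2}$. Put $y_j=Ne_j+n^{-2}$. Lemmas A.2 and A.3, together with (4), give
$$y_{j+1}\le3n^{-2}+8pm_{j+1}y_j\le n^{2^{-j}}y_j.$$
Since $\Pi_0$ is empty, $e_1=0$ and $y_1=n^{-2}$. Hence $y_{k+1}\le1/n$. ∎

*Proof of Lemma 3.5.* Write $\beta=\beta_{a_k}$, $\xi_i=\xi_{i,k+1}$, $\rho=\rho_{k+1}$, and $\psi_i=\xi_i-\beta|\xi_i|$. Under the prior, $\mathbb E\psi_i=0$ and $\mathbb E|\psi_i|\le2\rho$. Also $|\psi_i|\le2$.

Let $g(\beta)=\mathbb E[\hat z\mid\beta]$. Differentiating the likelihood of the live column gives $(1-\beta^2)g'(\beta)=\sum_i\mathbb E[\psi_i\hat z\mid\beta]$. Integrating by parts,
$$2\,\mathbb E[\beta\hat z]=\sum_i\mathbb E[\psi_i\hat z].\tag{6}$$

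Let $L_i$ be the event that active user $i$ participates after round $\tau_k$. If $\tau_k<\infty$, more than $k(1-q)N$ of the active users' $kN$ participations have been used by then. So $\sum_i\mathbf 1_{L_i}\le kqN$ always.

The variable $\hat z\mathbf 1_{L_i^c}$ can be generated from $(\Pi_k,X^-_{i,k+1})$ and fresh coins. Hence
$$|\mathbb E[\psi_i\hat z\mathbf 1_{L_i^c}]|\le4e_{k+1}.$$

For the remaining part, condition on $X^-_{i,k+1}$. Let $H_\pm$ be the expectation of $(\pm\hat z)_+\mathbf 1_{L_i}$ as a function of the table $X_{i,k+1}$. Privacy gives $\sup H_\pm-\inf H_\pm\le2\varepsilon\,\mathbb EH_\pm+\delta$. Since $\psi_i$ has mean zero,
$$|\mathbb E[\psi_iH_\pm]|\le2\rho(2\varepsilon\,\mathbb EH_\pm+\delta).$$
Adding the two signs and removing the conditioning,
$$|\mathbb E[\psi_i\hat z\mathbf 1_{L_i}]|\le4\rho(\varepsilon\Pr[L_i]+\delta).\tag{7}$$
The sum in (6) is thus at most $4Ne_{k+1}+4m_{k+1}(\varepsilon kq+\delta)$ in magnitude. By Lemma 3.4 and (4), this is at most $4/n+4k/p^6+4/n^2=O(1/p)$. ∎

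*Proof of Theorem 3.1.* If $\Gamma_k(n/d,\varepsilon)<p^{20}/\varepsilon$, the theorem follows from Fact 2.4. Otherwise $d<n$ and $2^k\le\log_2n$, so $kp+1\le d$.

Form $B=\lfloor d/(kp+1)\rfloor$ disjoint groups of $N=\lfloor n/B\rfloor\ge n/d$ users. Give each group an independent copy of the hard instance on its own block of coordinates of $[-1,1]^d$. The remaining users have zero loss. The excess of $F$ is the sum of the excesses of the blocks.

Fix one block and condition on the data of the others. Write $S=S_{k+1}$ and $m=m_{k+1}$. Given $\beta$, the sum $S$ has mean $m\beta$ and variance at most $m$. Hence $\mathbb E|S|\ge m/2$ and $\mathbb ES^2\le2m^2$. By Lemma 3.5,
$$\mathbb E[|S|+S\hat z]\ge m/2-O(m/p)-\sqrt m.$$
By Cauchy–Schwarz, the failure event of Lemma 3.2 contributes $O(m/\sqrt p)$ to this expectation. The block's expected excess is therefore at least $m/4\ge\Gamma_k(n/d,\varepsilon)/(4p^{12})$.

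There are $\Omega(d/p^2)$ blocks, and $LD=O(p^2\sqrt d)$. Dividing by $n$ gives excess empirical loss $\Omega\big(LD\sqrt d\,\Gamma_k(n/d,\varepsilon)/(np^{16})\big)$. Rescaling gives any desired $L$ and $D$. ∎

## B Proofs for Section 4

### B.1 Proofs for Interval Queries

There are at most $J^2$ window queries and $JT$ cut queries. They create at most $4JT$ rounds, and each cut query spans at most $3J^2$ rounds.

Represent an affine function by its slope and its value at $0$. Every submitted vector has norm at most $6$, whatever the transcript. A user contributes at most once to each window query and, since $b_s\le1$, to at most one cut query per stage. So each user contributes to at most $2J^2$ sums.

We compute each sum with $R=O(\log n)$ independent copies of $\mathcal P_{\rm vec}$, distinguished by message labels. Each copy has privacy parameters $(\varepsilon/(2J^2R),\delta/(2J^2R))$. The batches depend only on public randomness, so composition shows that $\mathcal P_k$ is $(\varepsilon,\delta)$-robustly private.

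By Markov's inequality, each copy has error at most some $\nu_0=\tilde O(\sqrt d/\varepsilon)$ with probability at least $3/4$. We select an estimate within $2\nu_0$ of a majority of the estimates, or any estimate if there is none. A Chernoff bound and a union bound show that, with probability at least $1-1/n$, every selected sum has coefficient error at most $3\nu_0$. Its error on $\Theta$ is then at most $\nu:=6\nu_0$.

Sampling error needs a uniform bound, because the rules depend on the phases.

**Lemma B.1.** *For a suitable $K=\Theta(d\log n)$, the following holds with probability at least $1-1/n$. For every query interval $I$, all rules $\lambda,\mu$, and all $\theta\in\Theta$, the values $v_i=\sigma_{\lambda,x_i}(\theta)-\sigma_{\mu,x_i}(\theta)$ satisfy*
$$\Big|\frac1{|I|}\sum_{i\sim I}v_i-\sum_iv_i\Big|\le\sqrt{KM(\theta)\frac{1-|I|}{|I|}}+\frac K{|I|},$$
*with $M$ as in (3). The same holds for $v_i=\sigma_{\lambda_0,x_i}(\theta)$ with $M=n$.*

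*Proof.* First let $\lambda,\mu$ be point masses and $\theta\in\mathcal N$. The variables $(\mathbf 1_{i\sim I}/|I|-1)v_i$ are independent, centered, and bounded by $2/|I|$. By (3), their total variance is at most $2M(\theta)(1-|I|)/|I|$. Apply Bernstein's inequality and a union bound over the intervals and $\mathcal N^3$.

Moving $\theta$ by $1/n$ changes the left side by at most $4/|I|$ and $M$ by at most $4$. Enlarging $K$ by a constant factor thus covers all $\theta$. General rules follow by averaging over point masses, since the square root is concave. The last claim is proved in the same way. ∎

### B.2 Proofs for the Optimization Protocol

*Proof of Lemma 4.2.* We have $\sum_{s<S}2b_s\le2c/h_S\le q$, and $q\le1/4$ because $\Gamma\ge d/\varepsilon$.

A *chain* is a sequence $0=s_0<s_1<\dots=S$, and its link $(r,s)$ has weight $\omega_{r,s}$. Unrolling the definition of $t_S$, it suffices to show that every chain has total weight at most $k-q$.

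Let $m=n/d\ge g_0$. Applying (1) with privacy parameter $\varepsilon/d$, and using that $x(m/x)^{2^{-k}}$ increases in $x$, gives
$$q(m/q)^{2^{-k}}\le\Gamma,\qquad(m/q)^{2^{-(k+1)}}\le\sqrt{\Gamma/q}\le2\Gamma.\tag{8}$$

For a link $(r,s)$ put $\kappa=g_s^2/g_r$. Its weight is $1/(1+\kappa)$, and $g_s=\sqrt{\kappa g_r}$. Since $g$ decreases, any $j$ links of a chain, with values $\kappa_1,\dots,\kappa_j$ in order, satisfy
$$g_S\le m^{2^{-j}}\prod_{l=1}^j\kappa_l^{2^{-(j+1-l)}}.\tag{9}$$

Suppose that a chain has weight greater than $k-q$. It then has at least $k$ links. Call the $k$ heaviest links *long*, and let $u$ be the total weight of the others. Every long link has weight greater than $1-u-q$.

*Case 1: $u\le q$.* Each long link has $\kappa\le4q$. Applying (9) to them and using (8) gives $g_S\le4\Gamma$.

*Case 2: $u>q$.* Let $y=\min\{u,1/4\}\ge q$. Some other link has weight at least $u/J$, hence $\kappa\le J/y$. Each long link has $\kappa\le16Jy$. Indeed, if $u\le1/4$ it has $\kappa\le4u$, and otherwise it is at least as heavy as the link just chosen.

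Apply (9) to these $k+1$ links. Their exponents sum to $1-2^{-(k+1)}$, and each is at most $1/2$. The net exponent of $y$ is therefore at least $-2^{-(k+1)}$. Thus
$$g_S\le16J(m/q)^{2^{-(k+1)}}\le32J\Gamma.$$

Both cases contradict $g_S\ge33J\Gamma$. ∎

*Proof of Lemma 4.3.* Work on the two events of Appendix B.1. Suppose inductively that $\lambda_r$ is $h_r$-good for all $r\le s$, and write $h=h_s$. All inequalities between functions hold pointwise on $\Theta$.

**Window queries.** For query $(r,s)$ we have $M\le4(G+h_r)$, $|I|\ge c/h$, and
$$\frac{1-|I|}{|I|}\le\frac{g_{s+1}^2}{g_r}=\frac{h^2}{4\Lambda h_r}.$$
Since $h\le h_r$, the square root in Lemma B.1 is at most $\sqrt{K/\Lambda}\,(G+h)=(G+h)/(100J)$. The remaining sampling and privacy error is at most $(K+4JT\nu)h/c\le h/(100J)$. Summing over $r\le s$ gives
$$|\hat A-A_{\lambda_s}|\le(G+h)/50.$$

**Cut queries.** Here $M\le(F-A_{w_l})+2G+h$ and $|I|=c/(Th)$. By AM–GM, the error is at most
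$$\frac M{100}+\frac{26K+3J^2\nu}{|I|}\le\frac{M+h}{100}.$$
Put $\alpha_l=A_{w_l}-F^*$, $\hat\alpha_l=\hat A_l-F^*$, and $\eta=1/25$. Adding the two errors gives
$$|\hat\alpha_l-\alpha_l|\le\eta(2G-\alpha_l+h).$$
We know that $G-2n\le\alpha_l\le G\le n$ and $\alpha_l(y_l)\ge G(y_l)-2$. Hence $|\hat\alpha_l|\le3n$, and
$$\hat\alpha_l\le(1-\eta)\alpha_l+\eta(2G+h),\qquad\hat\alpha_l(y_l)\ge(1-\eta)G(y_l)-\eta h-3.\tag{10}$$

**Cutting planes.** Let $\gamma=\min_l\hat\alpha_l(y_l)$. We claim that
$$\max_l\hat\alpha_l(\theta)\ge\gamma-1\quad\text{for all }\theta\in\Theta.\tag{11}$$
This is immediate if some $\hat\alpha_l$ is constant. Otherwise each cut passes through a centroid, so it retains at most a $1-1/e$ fraction of the volume (Grünbaum, 1960). Thus $\mathrm{vol}(\Theta_{T+1})<(6n)^{-d}\,\mathrm{vol}(\Theta)$.

Some point $\theta'$ of $(1-\frac1{6n})\theta+\frac1{6n}\Theta$ must then be removed at some step $l$. It satisfies $\hat\alpha_l(\theta')>\gamma$ and $|\hat\alpha_l(\theta')-\hat\alpha_l(\theta)|\le1$. This proves (11).

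**The next point and rule.** At a minimizer of $F$, (10) and (11) give $\gamma\le\eta h+1$. The second part of (10) then gives
$$G(\theta_{s+1})\le\frac{2\eta h+4}{1-\eta}\le\frac h2,$$
where we used $h\ge10$.

By (11) and the minimax theorem, $\sum_l\pi_l\hat\alpha_l\ge\gamma-1\ge-\eta h-4$. Averaging the first part of (10) over $\pi$ yields
$$F-A_{\lambda_{s+1}}=G-\sum_l\pi_l\alpha_l\le G+\frac{2\eta G+2\eta h+4}{1-\eta}\le2G+\frac h2.$$
This completes the induction. ∎

*Proof of Theorem 4.1.* Privacy was shown in Appendix B.1. All queries lie in $[0,t_S)$, so Lemma 4.2 gives the participation limit. Since $G\le n$, Lemma 4.3 gives $\mathbb E\,G(\theta_S)\le2h^*+2$. Finally, $\Lambda=\tilde O(d)$ and $c=\tilde O(d^2/\varepsilon)$, so $h^*=\tilde O(d\Gamma)$. The second bound in the theorem follows from $\Gamma_k(m,\varepsilon/d)\le d\,\Gamma_k(m,\varepsilon)$. ∎

## C Convex Optimization with Bounded Communication

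We now drop the shuffler and the privacy requirement. A server adaptively selects users, each at most $k$ times. A selected user may receive anything from the server and replies with $b$ bits. Users may keep state and hold correlated randomness that is independent of the data.

**Theorem C.1.** *Fix $k$ and $A\ge1$. Let $n$ be sufficiently large, $d\ge\log^2n$, and $b\le n^A$. There is a convex Lipschitz loss for which every such protocol has excess empirical loss $\tilde\Omega(LD\,n^{-1+1/(2^{k+1}-1)})$.*

*Proof.* Use one copy of the hard instance with $N=n$, $\varepsilon=1$, and $p=\lceil C(k+A)\log_2n\rceil$. Fix all coins of the protocol. Let $\Pi$ be the ordinary transcript, and read "the half containing $i$" as $\{i\}$.

As a function of $x_i$, the likelihood of a transcript is proportional to the indicator that $i$'s messages agree with it. This involves no other user's data. An execution can also be continued without $x_i$ until $i$ is next selected. So the locality claim and the proof of Lemma A.3 apply with $U=\{i\}$. It remains to replace the two uses of privacy.

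In Lemma A.2, take $\eta=n^{-k-2}$ and replace $e^\varepsilon$ by $R=2^{kb}/\eta$. With the other data fixed, $\Pi_j$ takes at most $2^{kb}$ values, since the execution branches only at $i$'s messages. On its support, the posterior density is the reciprocal of the transcript's probability. It exceeds $R$ with probability at most $\eta$, so $\mathbb E\zeta\le\eta$.

The set $\mathcal H$ now has size at most $\eta^{-2}\ln(R+1)=n^{O(k+A)}$. Bounding total variation by one on $\mathcal H$ and applying Lemma A.3 gives $e_{j+1}\le3\eta+ne_j$. Hence $ne_{k+1}\le1/n$, as in Lemma 3.4.

In Lemma 3.5, the event $L_i$ is determined by $(\Pi_k,X^-_{i,k+1})$. In place of (7) we therefore have
$$|\mathbb E[\psi_i\hat z\mathbf 1_{L_i}]|\le\mathbb E[|\psi_i|\mathbf 1_{L_i}]\le2\rho\Pr[L_i]+2e_{k+1},$$
and the lemma follows as before. The single-block calculation in the proof of Theorem 3.1 gives $\mathbb E[F(\hat\theta)-F^*]\ge\Gamma_k(n,1)/(4p^{12})$, on a cube of dimension $kp+1\le d$ with $LD=O(p^3)$. ∎
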